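# Rounding covariance matrices to banded matrices with banded inverses, with applications to Gaussian fields

Claude

*Autonomous unpublished manuscript*

> **Abstract.** We consider bounded and boundedly invertible covariance matrices $\Sigma$ indexed by $\mathbb Z^d$. We first show that if $\Sigma$ and $\Sigma^{-1}$ are each within $\delta$ of band-width $k$ in the operator norm, then $\Sigma$ is within $C\delta$ of a covariance matrix that, together with its inverse, has band-width $K$. The constants $K$ and $C$ are not effective, but they depend only on $d$, $k$ and the spectral bounds, and not on $\delta$. For small $\delta$ the same holds in the Frobenius norm. We also prove that $\Sigma$ and $\Sigma^{-1}$ both lie in the Frobenius closure of the band matrices iff $\Sigma$ is a Hilbert–Schmidt perturbation of a banded covariance matrix with banded inverse. We then apply this to Gaussian fields with such covariances: a field whose law is equivalent to a finitely dependent law and to a Markov law is equivalent to a single law with both properties.

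## 1 Introduction

Fix $d\ge1$ and let $\Sigma$ be the covariance matrix of a centred Gaussian field on $\mathbb Z^d$, acting on $\ell^2$ as a bounded operator with bounded inverse. If $\Sigma$ is banded then the field is finitely dependent, and if $\Sigma^{-1}$ is banded then it is Markov. When both happen we call $\Sigma$ *doubly banded*. Examples are the matrices $MM^T$, where $M$ is a finite product of boundedly invertible block diagonal matrices with staggered blocks of bounded diameter.

Bickel and Lindner [4] showed, with explicit bounds, that each of the two properties implies the other approximately in the operator norm; see also [6]. They further introduced the Frobenius closure $F$ of the band matrices and stated that it is inverse closed [4, Theorem 5.6 of the arXiv version]. That statement is not correct, which raises a question: *which $\Sigma\in F$ have $\Sigma^{-1}\in F$?*

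Hilbert–Schmidt perturbations of doubly banded matrices clearly do. We prove that there are no others, in any dimension. The reason is a stability property. If a banded covariance matrix has a sufficiently good banded approximate inverse, then it can be made doubly banded by a change that is, at every site, at most proportional to the nearby defect. The new band-width does not grow as the defect tends to zero.

**Outline of the Paper.** Section 2 gives examples and shows that some increase of the band-width is unavoidable. In Section 3 we solve the problem after adding extra components at every site. In Section 4 we remove them and obtain the main results, Theorems 4.2–4.4. Section 5 treats one-sided and non-symmetric matrices, and Section 6 contains the consequences for Gaussian fields.

Band matrices with banded inverses on the line were studied by Strang [18]. The closest stability result that we know is that of Ranard, Walter and Witteveen [14], who approximate almost local automorphisms of a quantum spin chain by strictly local ones. Their method is one-dimensional. Rewriting stability as a lifting problem is a standard device [10]. So is the use of algebraic $K$-theory for finite-range matrices [13, 17] and for rings built from sequence ideals [1]. The theorems from $K$- and $L$-theory that we use are quoted in Section 3. What we believe to be new is the linear rounding theorem in every dimension, the description of the part of $F$ that is stable under inversion, and the elimination argument of Section 4.

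**Notations.** All matrices are real. For $x\in\mathbb Z^d$ put $|x|=\max_j|x_j|$. Let $\mathrm{BO}_k$ be the set of bounded operators $A$ on $\ell^2(\mathbb Z^d)$ with $A(x,y)=0$ for $|x-y|>k$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. The corresponding distances from a set are $\operatorname{dist}$ and $\operatorname{dist}_F$.

For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of symmetric operators with spectrum in $[1/\kappa,\kappa]$, and let $\mathcal P=\bigcup_\kappa\mathcal P_\kappa$. Put
$$
\mathrm{DB}_K=\{\Sigma\in\mathcal P:\ \Sigma,\Sigma^{-1}\in\mathrm{BO}_K\},\qquad \mathrm{DB}=\bigcup_K\mathrm{DB}_K,
$$
and, as in [4],
$$
F=\Big\{\Sigma\in\mathcal P:\ \sum_{|x-y|>k}\Sigma(x,y)^2<\infty\ \text{ for some }k\Big\}.
$$

## 2 $F$ is not inverse closed

Let $T$ be the matrix on $\mathbb Z$ with $T(x,y)=1$ if $|x-y|=1$ and $T(x,y)=0$ otherwise.

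**Example 2.1.** For $0<\varepsilon<1/2$, the matrix $\Sigma=I+\varepsilon T$ is in $F$. Its inverse has entries $c\lambda^{|x-y|}$ with $c,\lambda\ne0$. Every diagonal of $\Sigma^{-1}$ is thus a nonzero constant sequence, so $\Sigma^{-1}\notin F$. (The argument in [4] estimates the corner sums of the beta mixing criterion, and these do not control the sum that defines $F$.)

**Example 2.2.** Let $\Sigma=I+Z$, where $Z$ is symmetric and banded, $\|Z\|<1$, and the entries of $Z$ are $q$-summable for some $q<\infty$. Then
$$
\Sigma^{-1}-\sum_{j<l}(-Z)^j=(-Z)^l\,\Sigma^{-1}
$$
is Hilbert–Schmidt once $2l\ge q$. So $\Sigma$ and $\Sigma^{-1}$ are both in $F$, although $Z$ need not be Hilbert–Schmidt.

The first example also shows that a linear error bound requires a wider band.

**Proposition 2.3.** *Fix $k\ge1$ and let $\Sigma=I+\varepsilon T$. As $\varepsilon\downarrow0$ we have $\operatorname{dist}(\Sigma^{-1},\mathrm{BO}_k)=O(\varepsilon^{k+1})$, whereas $\operatorname{dist}(\Sigma,\mathrm{DB}_k)\ge c\,\varepsilon^k$ for some $c>0$.*

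*Proof.* The Neumann series gives the first claim. It also gives $\Sigma^{-1}(0,k+1)=(-\varepsilon)^{k+1}+O(\varepsilon^{k+2})$.

Let $\Sigma_0\in\mathrm{DB}_k$ and $Z=\Sigma_0-\Sigma\in\mathrm{BO}_k$. We may assume $\|Z\|\le\varepsilon$. Then
$$
\Sigma^{-1}-\Sigma_0^{-1}=\Sigma^{-1}Z\Sigma_0^{-1}=Z+O(\varepsilon\|Z\|).
$$
The $(0,k+1)$ entries of $\Sigma_0^{-1}$ and $Z$ vanish, so $\varepsilon^{k+1}=O(\varepsilon\|Z\|)$. ∎

One must also give up stationarity. If $\Sigma_0\in\mathrm{DB}$ has constant diagonals, its symbol is a unit in the ring of Laurent polynomials, so $\Sigma_0$ is a multiple of $I$.

## 3 Approximate inverses become exact after adding components

We treat the behaviour of one matrix at infinity and that of a sequence of matrices at the same time. Let $X=\mathbb Z^d\times S$, in one of two settings:

**(a)** $S$ is a single point, and a subset of $X$ is *negligible* if it is finite.

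**(b)** $S=\mathbb N$, and a subset of $X$ is *negligible* if it lies in $\mathbb Z^d\times\{1,\dots,s\}$ for some $s$.

A function $f$ on $X$ is *null* if $\{|f|>\eta\}$ is negligible for every $\eta>0$. Let $R$ be the ring of bounded real functions on $X$, where two functions are identified if they agree off a negligible set.

A *band family* is a family $(A_s)_{s\in S}$ of matrices on $\mathbb Z^d$ with uniformly bounded norms and band-widths. It is a finite sum of diagonal matrices times shifts. Hence band families, up to changes on negligible sets, form the crossed product
$$
\Lambda=R\rtimes\mathbb Z^d .
$$
Transposition is an involution on $\Lambda$. An $n\times n$ matrix over $\Lambda$ is a band family with $n$ components at each site.

Fix a bounded null function $e\ge0$ and put $e_r(x,s)=\max_{|u-x|\le r}e(u,s)$. Then
$$
J=\{f\in R:\ |f|\le Ce_r\text{ off a negligible set, for some }C,r\}
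$$
is a translation invariant ideal consisting of null functions. Put $R'=R/J$ and $\Lambda'=R'\rtimes\mathbb Z^d$. For matrices over $\Lambda$, we write $A\equiv A'$ if their images over $\Lambda'$ agree, that is, if all diagonals of $A-A'$ lie in $J$.

Invertible matrices over $\Lambda'$ are square. Indeed, suppose that $M'M\equiv I_q$, where $M$ is $p\times q$ of band-width $r$. Since $M'M-I_q$ has null diagonals, there are cubes of arbitrarily large side $L$ such that $M$ is injective on the vectors supported there. Hence $qL^d\le p(L+2r)^d$ for large $L$, and $q\le p$.

We use the algebraic $K$-groups $K_i$, $i\le1$, and the free, projective and ultimate lower $L$-groups $L^h_n$, $L^p_n$, $L^{-\infty}_n$ of rings with involution containing $\frac12$. Only two of these enter concretely.

- $K_1$ is the group of invertible matrices, modulo adding identity blocks and multiplying by elementary matrices.
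- $L_0^h$ is the group of invertible symmetric matrices, where two are identified if they become congruent after adding copies of $\operatorname{diag}(1,-1)$ to each.

The following facts are known.

**(F1)** $K_i$ and $L_n^p$ commute with finite products and filtered colimits. For $i\le0$, the group $K_i(\Gamma)$ is a natural direct summand of $K_{i+1}(\Gamma[u,u^{-1}])$. For $i\le0$ and commutative $\Gamma$, it is unchanged by factoring out a nil ideal. See [3, 16, 19].

**(F2)** A valuation ring has $K_i=0$ for $i<0$ [9, Theorem 1.3]. A commutative local ring containing $\frac12$, with trivial involution, has $L_n^p=0$ for $n\not\equiv0\pmod 4$. Its group $L_0^p$ is the classical Witt group, generated by forms of rank one [2].

**(F3)** For an automorphism $\alpha$ of a ring $\Gamma$, let $\Gamma_\alpha[t]$ be the twisted polynomial ring, with $t\gamma=\alpha(\gamma)t$. Put $NK_i(\Gamma,\alpha)=\ker(K_i(\Gamma_\alpha[t])\to K_i(\Gamma))$. The group $NK_1(\Gamma,\alpha)$ is generated by the matrices $I-\nu t$, where $\nu$ is a matrix over $\Gamma$ and $\nu t$ is nilpotent. If $NK_i(\Gamma,\alpha^{\pm1})=0$ for all $i\le1$, there is a natural exact sequence [8, 12]
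$$
K_1(\Gamma)\to K_1(\Gamma_\alpha[t^{\pm1}])\to K_0(\Gamma)\xrightarrow{1-\alpha}K_0(\Gamma)\to K_0(\Gamma_\alpha[t^{\pm1}])\to K_{-1}(\Gamma)\to\cdots .
$$

**(F4)** If $\alpha$ commutes with an involution on $\Gamma$, and $t^*=t^{-1}$, there is a natural exact sequence ([15]; see also [11, §4])
$$
\cdots\to L_n^{-\infty}(\Gamma)\xrightarrow{1-\alpha}L_n^{-\infty}(\Gamma)\to L_n^{-\infty}(\Gamma_\alpha[t^{\pm1}])\to L_{n-1}^{-\infty}(\Gamma)\to\cdots .
$$

**(F5)** Suppose that a homomorphism of rings with involution is bijective on $K_i$ for all $i\le0$. If it is bijective on one of the graded groups $L_*^h$, $L_*^p$, $L_*^{-\infty}$, then it is bijective on all three. This follows from the Rothenberg sequences [16, §17].

We begin with diagonal matrices.

**Lemma 3.1.** *The map $R\to R'$ is surjective on $K_1$. It is bijective on $K_i$ for $i\le0$ and on $L_n^p$ for all $n$.*

*Proof.* Let $\omega$ be an ultrafilter on $X$ containing no negligible set. Let $O$ be the ring of bounded functions modulo those that vanish on a member of $\omega$. It is an integral domain. For any $f,g$, one of $|f|\le|g|$ and $|g|\le|f|$ holds on a member of $\omega$, so $O$ is a valuation ring.

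The maximal ideal of $O$ is $\{f:\lim_\omega f=0\}$, and it contains $JO$. So $O$ and $O'=O/JO$ are local rings with residue field $\mathbb R$. In both, every unit is plus or minus a square.

The assertions hold for $O\to O'$:

- Both rings have $K_0=\mathbb Z$. Their $K_1$ groups are their groups of units, and units lift.
- The radical of $JO$ is prime, so $O'$ modulo its nilradical is a valuation ring. By (F1) and (F2), both rings have $K_i=0$ for $i<0$.
- By (F2), both Witt groups are generated by the form $(1)$. They map onto the Witt group $\mathbb Z$ of $\mathbb R$, so both equal $\mathbb Z$. The groups $L_n^p$ with $n\not\equiv 0\pmod 4$ vanish.

Now let $\Phi$ be one of the functors in question. For $U\subset X$ put $R_U=1_UR$ and $R'_U=1_UR'$. Then $R=R_U\times R_{X\setminus U}$ and $O=\varinjlim_{U\in\omega}R_U$, and likewise for $R'$ and $O'$.

Given $\xi\in\Phi(R')$, call $U$ good if the restriction of $\xi$ to $R'_U$ comes from $\Phi(R_U)$. Negligible sets are good, and so are subsets and finite unions of good sets. If $X$ were not good, some ultrafilter $\omega$ would contain no good set. But $\Phi(O)\to\Phi(O')$ is onto, so by (F1) some member of $\omega$ is good. This contradiction proves surjectivity.

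For injectivity, take $\xi$ in the kernel, call $U$ good if $\xi$ restricts to zero in $\Phi(R_U)$, and argue in the same way. ∎

The shifts will be adjoined one at a time. The next lemma verifies the hypothesis of (F3).

**Lemma 3.2.** *Suppose that for every $q$ the ring $\Gamma$ has orthogonal central idempotents $p_j$, $j\in\mathbb Z/q$, with sum $1$ and $\alpha(p_j)=p_{j+1}$. Then $NK_i(\Gamma,\alpha^{\pm1})=0$ for all $i\le1$.*

*Proof.* The hypothesis passes to $\alpha^{-1}$ and to $\Gamma[u,u^{-1}]$. By (F1), it therefore suffices to treat $NK_1(\Gamma,\alpha)$.

Let $N=\nu t$ satisfy $N^r=0$, and take $q>r$. We have $Np_j=p_{j+1}N$. Put $p=p_{q-1}$ and $N_1=N(1-p)$. Then $I-N_1$ is unitriangular with respect to the decomposition given by $p_0,\dots,p_{q-1}$. Moreover,
$$
(I-N_1)^{-1}(I-N)=I-\sum_{l\ge0}N_1^lNp=I-\sum_{l=1}^{r-1}N^lp .
$$
Since $pN^lp=0$ for $0<l<q$, the right-hand side is unitriangular with respect to $p$ and $1-p$. Unitriangular automorphisms are trivial in $K_1$, and hence so is $I-N$. ∎

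**Lemma 3.3.** *The map $\Lambda\to\Lambda'$ is surjective on $K_1$ and bijective on $L_0^h$.*

*Proof.* We show by induction on $j$ that $R\rtimes\mathbb Z^j\to R'\rtimes\mathbb Z^j$ is surjective on $K_1$, bijective on $K_i$ for $i\le0$, and bijective on $L_*^{-\infty}$. For $j=0$ this follows from Lemma 3.1 and (F5).

To pass from $j-1$ to $j$, let $\Gamma$ be $R\rtimes\mathbb Z^{j-1}$ or $R'\rtimes\mathbb Z^{j-1}$, and let $\alpha$ be translation in the $j$-th direction. The indicator functions of the residue classes of $x_j$ modulo $q$ are central in $\Gamma$ and are cyclically permuted by $\alpha$. So Lemma 3.2 applies. The five lemma, applied to (F3) and (F4), completes the induction.

For $j=d$, (F5) gives the claim about $L_0^h$. ∎

**Proposition 3.4.** *Let $A\in\Lambda$ be symmetric with invertible image in $\Lambda'$. Then, for some $m$, there is an invertible symmetric matrix $G$ over $\Lambda$ with*
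$$
G\equiv A\oplus D,\qquad D=I_m\oplus(-I_m).
$$

*Proof.* By surjectivity on $L_0^h$, there are a number $m$, an invertible symmetric matrix $G_1$ over $\Lambda$ and an invertible matrix $g$ over $\Lambda'$ such that $g^TG_1g=A\oplus D$ over $\Lambda'$. As noted above, $g$ is square.

The class of $g$ in $K_1(\Lambda')$ comes from $K_1(\Lambda)$, and elementary matrices lift. Hence, for large $l$, the matrix $g\oplus I_{2l}$ is the image of an invertible matrix $\tilde g$ over $\Lambda$. Take $G=\tilde g^T(G_1\oplus I_l\oplus(-I_l))\tilde g$ and reorder the components. ∎

## 4 The added components can be removed

We would like to eliminate the extra components of $G$ by a Schur complement. The difficulty is that the block to be inverted, although close to $D$, need not have a banded inverse.

We therefore first make that block block diagonal with respect to large cubes. Each entry joining two cubes is cancelled with the help of one site of the original lattice. There are enough such sites because a cube has more volume than surface.

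**Proposition 4.1.** *Let $A,B$ be band families with $A_s\in\mathcal P_\kappa$ for all $s$, and suppose that*
$$
e(x,s)=\max_y|(A_sB_s-I)(x,y)|
$$
*is null. With $J$ defined by this $e$, there is an invertible symmetric $\Sigma_1\in\Lambda$ such that $\Sigma_1\equiv A$.*

*Proof.* All identities below are meant off a negligible set, and we suppress $s$. We have $AB\equiv I$ and, by transposition, $B^TA\equiv I$. So Proposition 3.4 applies. Let $G\equiv A\oplus D$ be the resulting matrix, put $H=G^{-1}$, and let $r$ bound the band-widths of $G$ and $H$.

Write $V$ for the indices of the first component and $W$ for those of the other $2m$, and put $\Delta=G_{WW}$. Then
$$
G_{VV}\equiv A,\qquad G_{VW}\equiv0,\qquad \Delta\equiv D,\qquad H_{VV}\equiv B .
$$
Since $B=A^{-1}+A^{-1}(AB-I)$, the function $\gamma(x)=H_{VV}(x,x)$ differs from $A^{-1}(x,x)$ by a null function. Hence $\gamma\ge1/(2\kappa)$ off a negligible set.

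a) *Choice of sites.* Tile $\mathbb Z^d$ by cubes of side $L$. A *link* is a pair $\pi=\{a,b\}\subset W$ whose sites lie in different cubes and are at distance at most $r$. Assign each link to one of its two cubes. Each cube receives $O(L^{d-1})$ links.

On the other hand, a large cube contains at least $cL^d$ sites that are more than $2r$ apart from each other and more than $3r$ from the complement of the cube. Here the constants do not depend on $L$. Fix $L$ so large that every link $\pi$ can be given its own such site $x_\pi\in V$, in the cube to which $\pi$ is assigned. Then
$$
H(x_\pi,x_\rho)=0\quad(\pi\ne\rho),\qquad H(a,x_\pi)=0\quad\text{for every endpoint $a$ of any link}. \tag{1}
$$

b) *A change of basis.* Define a $V\times W$ matrix $w$ as follows. For each link $\pi=\{a,b\}$, with its endpoints in a fixed order, put
$$
w(x_\pi,a)=\sqrt{\frac{|\Delta(a,b)|}{\gamma(x_\pi)}},\qquad w(x_\pi,b)=-\operatorname{sgn}\Delta(a,b)\,\sqrt{\frac{|\Delta(a,b)|}{\gamma(x_\pi)}} .
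$$
All other entries are zero. This matrix is bounded and banded. Put
$$
M=\begin{pmatrix}I&H_{VV}w\\0&I+H_{WV}w\end{pmatrix}.
$$
By (1) we have $wH_{WV}w=0$. So $H_{WV}w$ has square zero, and $M$ is invertible over $\Lambda$.

The second block column of $M$ is $\binom0I+H\binom w0$. Using $GH=I$, we obtain
$$
M^TGM=\begin{pmatrix}G_{VV}&G_{VW}+w\\ G_{WV}+w^T&\Delta_1\end{pmatrix},\qquad \Delta_1=\Delta+w^TH_{VV}w . \tag{2}
$$
By (1), the matrix $w^TH_{VV}w$ is a sum of one term for each link $\{a,b\}$. That term has the entry $-\Delta(a,b)$ at $(a,b)$ and $(b,a)$, and the entry $|\Delta(a,b)|$ at $(a,a)$ and $(b,b)$.

Consequently $\Delta_1$ is block diagonal with respect to the cubes, and $\Delta_1\equiv D$. Off a negligible set, its blocks are within $\frac12$ of those of $D$ in norm. So $\Delta_1$ is invertible over $\Lambda$.

c) *Elimination.* Since both the matrix (2) and $\Delta_1$ are invertible over $\Lambda$, so is the Schur complement
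$$
\Sigma_1=G_{VV}-(G_{VW}+w)\,\Delta_1^{-1}(G_{VW}+w)^T .
$$
It is symmetric. The terms containing $G_{VW}$ are $\equiv0$.

The entries of $w$ are only square roots of elements of $J$. However, each entry of $w\Delta_1^{-1}w^T$ is a sum of boundedly many terms, and each term contains a product of two nearby entries of $w$. Such a product is at most $Ce_{r'}$ for fixed $C$ and $r'$. Hence $\Sigma_1\equiv G_{VV}\equiv A$. ∎

Setting (b) now gives the rounding theorem.

**Theorem 4.2.** *For all $d,k,\kappa$ there are $\varepsilon_0>0$, $K$ and $C$ with the following property. Let $A\in\mathcal P_\kappa\cap\mathrm{BO}_k$ and $B\in\mathrm{BO}_k$ satisfy $\|AB-I\|\le\varepsilon_0$, and put $e(x)=\max_y|(AB-I)(x,y)|$. Then there is $\Sigma_0\in\mathrm{DB}_K\cap\mathcal P_{2\kappa}$ such that*
$$
|\Sigma_0(x,y)-A(x,y)|\le C\max_{|u-x|\le K}e(u)\qquad\text{for all }x,y. \tag{3}
$$

*Proof.* Suppose not. For each $s\in\mathbb N$ choose a counterexample $A_s,B_s$ for the values $\varepsilon_0=1/s$ and $K=C=s$. Then $\|B_s\|\le2\kappa$, and $e(x,s)\le1/s$ is null in setting (b).

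Apply Proposition 4.1, and represent $\Sigma_1$ and its inverse by symmetric band families. For all large $s$, their $s$-th members are inverse to each other and have band-width at most some fixed $K_0$. For all large $s$, the matrix $\Sigma_{1,s}$ also satisfies (3) with fixed constants.

In particular $\|\Sigma_{1,s}-A_s\|\to0$, so $\Sigma_{1,s}\in\mathcal P_{2\kappa}$ eventually. For large $s$, this contradicts the choice of $A_s,B_s$. ∎

We pass from banded matrices to arbitrary ones.

**Theorem 4.3.** *For all $d,k,\kappa$ there are $K$, $C$ and $\delta_0>0$ such that every $\Sigma\in\mathcal P_\kappa$ satisfies*
$$
\operatorname{dist}(\Sigma,\mathrm{DB}_K\cap\mathcal P_{4\kappa})\le C\big(\operatorname{dist}(\Sigma,\mathrm{BO}_k)+\operatorname{dist}(\Sigma^{-1},\mathrm{BO}_k)\big). \tag{4}
$$
*The same inequality holds with $\operatorname{dist}_F$ throughout, provided that the sum in brackets is then at most $\delta_0$.*

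*Proof.* Let $\|\cdot\|_*$ be either norm, and let $\delta$ be the corresponding sum in brackets. Suppose first that $\delta\le\delta_0$. Choose $A,B\in\mathrm{BO}_k$, with $A$ symmetric, within $2\delta$ of $\Sigma$ and $\Sigma^{-1}$ respectively. Then
$$
AB-I=(A-\Sigma)B+\Sigma(B-\Sigma^{-1}),
$$
so $\|AB-I\|_*\le C_1\delta$. If $\delta_0$ is small enough, Theorem 4.2 applies with $2\kappa$ in place of $\kappa$.

We have $\sup e\le\|AB-I\|$ and $\sum_xe(x)^2\le\|AB-I\|_F^2$. Since $\Sigma_0-A$ has a fixed number of diagonals, (3) gives $\|\Sigma_0-A\|_*\le C_2\delta$ in either norm.

In the operator norm, the remaining case $\delta>\delta_0$ is covered by taking $\Sigma_0=I$ and $C\ge\kappa/\delta_0$. ∎

Because $\Sigma^{-1}-\Sigma_0^{-1}=\Sigma^{-1}(\Sigma_0-\Sigma)\Sigma_0^{-1}$, the inverse is approximated to the same order. By Proposition 2.3, one cannot take $K=k$ in general.

Finally, setting (a) answers the question of the introduction. No smallness is assumed here.

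**Theorem 4.4.** *Let $\Sigma\in\mathcal P$ on $\mathbb Z^d$. Then $\Sigma$ and $\Sigma^{-1}$ both belong to $F$ iff $\|\Sigma-\Sigma_0\|_F<\infty$ for some $\Sigma_0\in\mathrm{DB}$.*

*Proof.* If $\Sigma-\Sigma_0$ is Hilbert–Schmidt, then so is $\Sigma^{-1}-\Sigma_0^{-1}$. This proves sufficiency.

Conversely, let $A$ and $B$ be the truncations of $\Sigma$ and $\Sigma^{-1}$ to band-width $k$. Take $k$ so large that both remainders are Hilbert–Schmidt and $A\in\mathcal P$. Then $AB-I$ is Hilbert–Schmidt. So $e\in\ell^2$, and $e$ is null in setting (a).

Proposition 4.1 gives symmetric band matrices $\Sigma_1$ and $\Sigma_1'$ such that $\Sigma_1\Sigma_1'-I$ has finitely many nonzero entries and $\Sigma_1\equiv A$. Since every $e_r$ is in $\ell^2$, the matrix $Z=\Sigma_1-A$ is Hilbert–Schmidt.

Obtain $Z_0$ from $Z$ by deleting the entries whose row and column both lie in a large cube. If the cube is large enough, then $\Sigma_0=A+Z_0\in\mathcal P$. Clearly $\Sigma_0$ is banded and $\|\Sigma-\Sigma_0\|_F<\infty$.

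The matrix $N=\Sigma_0\Sigma_1'-I$ still has finitely many nonzero entries. Therefore
$$
\Sigma_1'-\Sigma_0^{-1}=\Sigma_0^{-1}N
$$
has finitely many nonzero columns. Being symmetric, it has finitely many nonzero entries. Hence $\Sigma_0^{-1}$ is banded. ∎

## 5 Some generalizations

### 5.1 One-sided infinite matrices

Theorem 4.4 also holds for the index set $\mathbb N$. Apply its proof to $I\oplus\Sigma$ on $\mathbb Z$. Then $e$ vanishes outside $\mathbb N$, so $Z$ has only finitely many nonzero entries outside $\mathbb N\times\mathbb N$. These are deleted in forming $Z_0$ if the cube is large enough. Thus $\Sigma_0=I\oplus\Sigma_0^+$, where $\Sigma_0^+$ is doubly banded on $\mathbb N$.

### 5.2 Non-symmetric matrices

**Theorem 5.1.** *For all $d,k,\kappa$ there are $\varepsilon_0>0$, $K$ and $C$ with the following property. Let $A,B\in\mathrm{BO}_k$ have norm at most $\kappa$, and let $AB-I$ and $BA-I$ have norm at most $\varepsilon_0$. Let $e(x)$ be the largest modulus of an entry in row $x$ of $AB-I$ or $BA-I$. Then there is an invertible $A_0$ with $A_0,A_0^{-1}\in\mathrm{BO}_K$ that satisfies (3) in place of $\Sigma_0$.*

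*Proof.* As in Theorem 4.2, it suffices to take band families in setting (b), with $e$ null, and to find an invertible $A_1\in\Lambda$ with $A_1\equiv A$.

The image of $A$ in $\Lambda'$ is invertible. By surjectivity on $K_1$, there is an invertible $G\equiv A\oplus I_m$ over $\Lambda$. Define $H$, $\Delta$ and $r\ge k$ as before. Since $H_{VV}\equiv B$, and the columns of $B$ eventually have norm at least $1/(2\kappa)$, there is $c>0$ with the following property. Off a negligible set, each $x\in V$ has a site $x'\in V$ with $|x-x'|\le r$ and $|H(x',x)|\ge c$.

Let links now be ordered pairs $\pi=(a,b)$, and choose the sites $x_\pi$ as before. Define $w$ and a $W\times V$ matrix $w'$ by
$$
w(x_\pi,b)=\sqrt{|\Delta(a,b)|},\qquad w'(a,x'_\pi)=-\frac{\operatorname{sgn}\Delta(a,b)\sqrt{|\Delta(a,b)|}}{H(x'_\pi,x_\pi)},
$$
with all other entries zero. Keep the formula for $M$, and put
$$
M'=\begin{pmatrix}I&0\\ w'H_{VV}&I+w'H_{VW}\end{pmatrix}.
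$$

The spacing of the sites gives $wH_{WV}w=0$, $w'H_{VW}w'=0$, and $H(x'_\pi,x_\rho)=0$ for $\pi\ne\rho$. So $M$ and $M'$ are invertible, and $M'GM$ is given by (2) with $w'$ in place of $w^T$. Again $\Delta_1$ is block diagonal, and now $\Delta_1\equiv I_m$. The Schur complement of $\Delta_1$ is the required $A_1$, by step c) of Proposition 4.1. ∎

## 6 Applications to probability theory

For $\Sigma\in\mathcal P$, let $P_\Sigma$ be the law of the centred Gaussian field with covariance $\Sigma$. Throughout this section we consider only laws of this form.

Let $\mathcal D_k$ be the set of those with $\Sigma\in\mathrm{BO}_k$. These are the $k$-dependent fields. Let $\mathcal M_k$ be the set of those with $\Sigma^{-1}\in\mathrm{BO}_k$. These are the Markov fields of order $k$, for which the conditional law at a site, given all other sites, depends only on the sites within distance $k$.

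### 6.1 Equivalence of laws

By the Feldman–Hájek theorem [5], $P_\Sigma$ and $P_{\Sigma'}$ are equivalent (mutually absolutely continuous) iff $\|\Sigma-\Sigma'\|_F<\infty$. This condition is in turn equivalent to $\|\Sigma^{-1}-\Sigma'^{-1}\|_F<\infty$.

Sufficiently wide band truncations of a matrix in $F$ lie in $\mathcal P$. So $\Sigma\in F$ says exactly that $P_\Sigma$ is equivalent to a finitely dependent law, and $\Sigma^{-1}\in F$ says exactly that it is equivalent to a Markov law. Theorem 4.4 therefore takes the following form.

**Theorem 6.1.** *Let $\Sigma\in\mathcal P$ on $\mathbb Z^d$. If $P_\Sigma$ is equivalent to a law in some $\mathcal D_k$ and to a law in some $\mathcal M_l$, then it is equivalent to a law in $\mathcal D_K\cap\mathcal M_K$ for some $K$.*

### 6.2 Total variation

There is also a uniform version, which holds for the law of the whole infinite field.

**Theorem 6.2.** *For all $d,k,\kappa$ there are $K$ and $C$ such that every $\Sigma\in\mathcal P_\kappa$ satisfies*
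$$
d_{TV}(P_\Sigma,\mathcal D_K\cap\mathcal M_K)\le C\big(d_{TV}(P_\Sigma,\mathcal D_k)+d_{TV}(P_\Sigma,\mathcal M_k)\big).
$$

*Proof.* By [7, Theorem 1.1], the total variation distance between centred Gaussian vectors with positive definite covariances $S$ and $S'$ lies between $\frac1{100}$ and $\frac32$ times $\min\{1,\|S^{-1/2}S'S^{-1/2}-I\|_F\}$. Apply this to the marginals on increasing cubes. For $\Sigma'\in\mathcal P$ we get
$$
\tfrac1{100}\min\{1,\kappa^{-1}\|\Sigma-\Sigma'\|_F\}\le d_{TV}(P_\Sigma,P_{\Sigma'})\le\tfrac32\kappa\|\Sigma-\Sigma'\|_F. \tag{5}
$$

Let $\tau$ be the sum in brackets in the theorem, and suppose that $\tau\le\tau_0(d,k,\kappa)$, with $\tau_0$ small. For every sufficiently small $\tau'>\tau$, (5) gives $\Sigma',\Sigma''\in\mathcal P$ within $100\kappa\tau'$ of $\Sigma$ in Frobenius norm, with $\Sigma'\in\mathrm{BO}_k$ and $\Sigma''^{-1}\in\mathrm{BO}_k$.

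Then $\Sigma''\in\mathcal P_{2\kappa}$, so $\|\Sigma^{-1}-\Sigma''^{-1}\|_F\le200\kappa^3\tau'$. Let $\tau'\downarrow\tau$. The Frobenius part of Theorem 4.3 and the upper bound in (5) now give the claim.

For $\tau>\tau_0$, it suffices to take $C\ge1/\tau_0$, because total variation is at most $1$. ∎

Thus, for fixed $d$, $k$ and $\kappa$, a field that is hard to distinguish from a $k$-dependent field and from a Markov field of order $k$ is comparably hard to distinguish from a single field with both properties and a fixed larger range. Our proofs obtain $K$ and $C$ by compactness, and we do not have explicit bounds for them.

## References

[1] B. Abadie and G. Cortiñas, Homotopy invariance through small stabilizations, *J. Homotopy Relat. Struct.* 10 (2015).

[2] P. Balmer, Triangular Witt groups II: From usual to derived, *Math. Z.* 236 (2001).

[3] H. Bass, *Algebraic K-Theory*, Benjamin, 1968.

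[4] P. J. Bickel and M. Lindner, Approximating the inverse of banded matrices by banded matrices with applications to probability and statistics, arXiv:1002.4545.

[5] V. I. Bogachev, *Gaussian Measures*, Amer. Math. Soc., 1998.

[6] S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* 43 (1984).

[7] L. Devroye, A. Mehrabian and T. Reddad, The total variation distance between high-dimensional Gaussians with the same mean, arXiv:1810.08693.

[8] F. T. Farrell and W.-C. Hsiang, A formula for $K_1R_\alpha[T]$, *Proc. Sympos. Pure Math.* 17, Amer. Math. Soc., 1970.

[9] S. Kelly and M. Morrow, K-theory of valuation rings, *Compos. Math.* 157 (2021); arXiv:1810.12203.

[10] T. A. Loring, *Lifting Solutions to Perturbing Problems in C\*-Algebras*, Amer. Math. Soc., 1997.

[11] W. Lück, K- and L-theory of the semi-direct product of the discrete 3-dimensional Heisenberg group by $\mathbb Z/4$, *Geom. Topol.* 9 (2005).

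[12] W. Lück and W. Steimle, A twisted Bass–Heller–Swan decomposition for the algebraic K-theory of additive categories, *Forum Math.* 28 (2016).

[13] E. K. Pedersen and C. A. Weibel, A nonconnective delooping of algebraic K-theory, *Lecture Notes in Math.* 1126, Springer, 1985.

[14] D. Ranard, M. Walter and F. Witteveen, A converse to Lieb–Robinson bounds in one dimension using index theory, *Ann. Henri Poincaré* 23 (2022).

[15] A. Ranicki, Algebraic L-theory III: Twisted Laurent extensions, *Lecture Notes in Math.* 343, Springer, 1973.

[16] A. Ranicki, *Lower K- and L-Theory*, Cambridge Univ. Press, 1992.

[17] N. Read, Compactly-supported Wannier functions and algebraic K-theory, *Phys. Rev. B* 95 (2017); arXiv:1608.04696.

[18] G. Strang, Fast transforms: Banded matrices with banded inverses, *Proc. Natl. Acad. Sci. USA* 107 (2010).

[19] C. A. Weibel, *The K-book*, Amer. Math. Soc., 2013.
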